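# Dual Approximations to Convex Control Problems with Arbitrary Contact Sets

Claude

*Autonomous unpublished manuscript*

We study three finite element schemes for the Lagrange dual of a control problem with linear dynamics, strongly convex cost, and strictly feasible convex constraints on the state and the control. The constraint multipliers are piecewise polynomials of degree $k-1\ge1$. Suppose that the data are $C^\infty$ and that the binding constraints, which may have any finite orders, satisfy a rank condition. Then $N$ free grid intervals give an $L^2$ error $O(N^{-k})$, whatever the contact set. Without the rank condition, and with only the standard smoothness (1.1), the error is $O(h)$ on every grid of small mesh $h$. Both exponents are sharp, and for $k\ge4$ the first estimate can fail without the rank condition.

## Introduction

In [9, 10], Hager extended his analysis [7] of the Ritz–Trefftz method to convex control problems and formulated three dual finite element schemes; see also Hager and Ianculescu [11]. That theory works with the Lipschitz continuous solutions supplied by an independence condition [8], which admits only state constraints of first order. Its free grids are designed for solutions that are smooth between isolated contact points. Smooth data do not guarantee this structure. The contact set can be any closed set, and third-order constraints can produce infinitely many contacts even for analytic data [14].

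The later estimates known to us have similar restrictions. The first-order bounds of Dontchev and Hager [5] and of Bonnans and Festa [2] for Euler's method concern independent first-order constraints. Trélat and Mortari [16] treat higher orders and obtain geometric convergence, given a finite sequence of analytic arcs. On the regularity side, Bonnans [1] proves that the control is Lipschitz continuous for independent constraints of any order. Shvartsman and Vinter [15] obtain Hölder continuity under positive linear independence.

Our main result is Theorem 2.1. For $C^\infty$ data and independent constraints of any orders, it shows that free grids achieve the full order of the elements, with no hypothesis on the contact set. It also shows that first-order convergence needs no independence condition. The paper is arranged as follows:

Section 1 — States the problem and proves the regularity that remains without independence.

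Section 2 — Defines the schemes and states the main theorem.

Section 3 — Reduces the error estimates to the approximation of the constraint multipliers.

Section 4 — Shows that repeated contacts force geometric decay in a model problem.

Section 5 — Splits the solution into few pieces that are either short or nearly smooth.

Section 6 — Proves the main theorem.

The two appendices contain the lower bounds.

We use several known devices: difference quotients for variational inequalities (Frehse [6]), hole filling (Widman [17]), integrated multipliers for higher-order constraints ([13], [3]), and weighted quasi-interpolation (Carstensen [4]). Estimating the error through the duality gap is the method of [7, 10].

## 1. Duality and Regularity

We write $\|\cdot\|_T$ for the $L^2$ norm on an interval $T$, and omit $T$ when it is $[0,1]$. The $L^2$ inner product is $\langle\cdot,\cdot\rangle$, the essential supremum norm is $\|\cdot\|_\infty$, and $D=d/dt$. The constants $c$ and $C$ may change from line to line and never depend on the grid.

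With $z=(x,u)$, the problem is

$$
\text{(C)}\qquad
\begin{aligned}
&\text{minimize } \mathscr C(z)=\int_0^1 f(x,u,t)\,dt\\
&\text{subject to } \dot x=A(t)x+B(t)u,\quad x(0)=x_0,\quad K_c(u,t)\le0,\quad K_s(x,t)\le0 .
\end{aligned}
$$

The following hypotheses, taken from [9], hold throughout.

(1.1) $A$ and $B$ are Lipschitz continuous, and $f$, $K_c$, $K_s$, $\nabla_xK_s$ are $C^2$.

(1.2) The components of $K_c(\cdot,t)$ and $K_s(\cdot,t)$ are convex, and $\nabla_z^2f\ge\alpha I$ for some $\alpha>0$.

(1.3) Some continuous control $\bar u$ and its trajectory satisfy every inequality strictly on $[0,1]$.

A triple $\omega=(p,\lambda,\nu)$ is *dual feasible* if $p$ has bounded variation, $0\le\lambda\in L^1$, and $\nu$ is nondecreasing and left continuous on $[0,1)$ with $\nu(1)=0$. We put $\mu=(\lambda,\nu)$ and

$$
\mathscr J(z)=\mathscr C(z)+\langle p,\dot x-Ax-Bu\rangle+\langle\lambda,K_c(u)\rangle+\int_0^1K_s(x)\cdot d\nu .
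$$

The dual functional $\mathscr L(\omega)$ is the infimum of $\mathscr J$ over all $u\in L^\infty$ and all absolutely continuous $x$ with $x(0)=x_0$.

Let $G_x=\nabla_xK_s(x(t),t)$. Suppose that $q=G_x^T\nu-p$ is absolutely continuous on $(0,1)$ with $q(1^-)=0$. Integration by parts shows that the first variation of $\mathscr J$ at $z$ is $\langle R_x,\delta x\rangle+\langle R_u,\delta u\rangle$, where

$$
\begin{aligned}
R_x&=f_x+\dot q+A^Tq-(\dot G_x+G_xA)^T\nu,\\
R_u&=f_u+B^T(q-G_x^T\nu)+(\nabla_uK_c)^T\lambda .
\end{aligned}
\tag{1.4}
$$

We need one known result, from [12] and [9, Theorem 1.1, Lemma 2.7, Theorem A2].

**THEOREM 1.1.** *Problem* (C) *has a solution $z^*$ with $u^*\in L^\infty$, and there is a dual feasible $\omega^*$ with $\mathscr L(\omega^*)=\mathscr C(z^*)$ and*

$$
\langle\lambda^*,K_c(u^*)\rangle=0=\int_0^1K_s(x^*)\cdot d\nu^* .
$$

*The function $q^*=G_{x^*}^T\nu^*-p^*$ is absolutely continuous on $(0,1)$, $q^*(1^-)=0$, and $R_x=R_u=0$ almost everywhere at $(z^*,\omega^*)$.*

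A star on $f_x$ or $f_u$ denotes evaluation along $z^*$. Define

$$
G=G_{x^*},\qquad M=\dot G+GA,\qquad E=\begin{bmatrix}\nabla_uK_c(u^*,t)\\-GB\end{bmatrix},
$$

$$
y=(y_c,y_s)=-(K_c(u^*,t),K_s(x^*,t))\ge0,\qquad g=(-y_c,\dot y_s).
$$

The optimality conditions become

$$
\dot q^*=M^T\nu^*-f_x^*-A^Tq^*,\qquad f_u^*+B^Tq^*+E^T\mu^*=0. \tag{1.5}
$$

In particular, $x^*$ and $q^*$ are Lipschitz continuous. Convexity and complementary slackness give

$$
(f_u^*-B^Tp^*)\cdot(\bar u-u^*)=-\lambda^*\cdot\nabla_uK_c(u^*)(\bar u-u^*)\ge-\lambda^*\cdot K_c(\bar u),
$$

so $\lambda^*\in L^\infty$ by (1.3). Since $y_s(0)>0$, the function $\nu^*$ is constant near $0$.

**LEMMA 1.2.** *Under* (1.1)–(1.3), *$u^*\in H^1(0,1)$. Moreover, there is a bounded nondecreasing function $\Psi$ such that*

$$
(g(s)-g(t))\cdot(\mu^*(s)-\mu^*(t))\le(s-t)(\Psi(s)-\Psi(t)) \tag{1.6}
$$

*for all $s,t$ outside a null set.*

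*Proof.* We omit the stars and write $\tau=s-t$ and $\Delta\varphi=\varphi(s)-\varphi(t)$. Set

$$
Y(v,t)=\big(K_c(v,t),\ -G(Ax+Bv)-\partial_tK_s(x,t)\big),
$$

so that $g(t)=Y(u(t),t)$. By (1.5), $u(t)$ minimizes the strongly convex function

$$
L_t(v)=f(x(t),v,t)+q(t)\cdot B(t)v+\mu(t)\cdot Y(v,t).
$$

Therefore

$$
\alpha|\Delta u|^2\le L_t(u(s))-L_t(u(t))+L_s(u(t))-L_s(u(s)).
$$

The terms containing $f$ and $q$ contribute at most $c|\tau||\Delta u|$. The terms containing $\mu$ equal

$$
-\Delta g\cdot\Delta\mu+\mu(s)\cdot[Y(u(t),s)-Y(u(t),t)]-\mu(t)\cdot[Y(u(s),s)-Y(u(s),t)].
$$

Put $\Theta=\lambda\cdot\partial_tK_c(u,t)$. In the last two terms, the control components contribute $\tau\Delta\Theta+O(\tau^2+|\tau||\Delta u|)$. The state components of $Y$ are affine in $v$ with Lipschitz coefficients, so they contribute $O(|\tau||\Delta\nu|+|\tau||\Delta u|)$. Thus the bounded function $\Psi=\Theta+c(t+\sum_i\nu_i)$, with $c$ large, satisfies

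$$
\tfrac\alpha2|\Delta u|^2+\Delta g\cdot\Delta\mu\le\tau\,\Delta\Psi. \tag{1.7}
$$

Fix a small $\tau>0$, multiply by $\chi(t)$ with $0\le\chi\in C_c^\infty(0,1)$, and integrate in $t$. Complementary slackness gives $-\Delta y_c\cdot\Delta\lambda\ge0$. For the state components, Fubini's theorem gives

$$
\int\chi\,\Delta\dot y_s\cdot\Delta\nu\,dt=\int\Big(\int_{\xi-\tau}^{\xi}\chi(t)\,\Delta\dot y_s(t)\,dt\Big)\cdot d\nu(\xi).
$$

If $\chi(t)$ is replaced by $\chi(\xi)$, the inner integral becomes

$$
\chi(\xi)[y_s(\xi+\tau)-2y_s(\xi)+y_s(\xi-\tau)].
$$

Its $i$-th component is nonnegative on the support of $d\nu_i$. The replacement causes a total error of at most $c\|\dot\chi\|_\infty\tau^2m(\tau)$, where $m(\tau)$ is the essential supremum of $|\Delta\dot y_s|$ on a fixed compact neighborhood of $\operatorname{supp}\chi$ in $(0,1)$. Hence

$$
\frac\alpha2\int\chi\Big|\frac{\Delta u}\tau\Big|^2dt\le\int\frac{\chi(t-\tau)-\chi(t)}\tau\,\Psi(t)\,dt+c\|\dot\chi\|_\infty m(\tau).
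$$

The right side is bounded as $\tau\to0$, so $u\in H^1_{\rm loc}(0,1)$. Then $\dot y_s$ is continuous on $(0,1)$, so $m(\tau)\to0$ and

$$
\frac\alpha2\int\chi|\dot u|^2dt\le-\int\dot\chi\,\Psi\,dt .
$$

It follows that $\Psi$ agrees almost everywhere with a nondecreasing function, and that $\alpha\|\dot u\|^2\le4\|\Psi\|_\infty$. Now (1.7) gives (1.6). ■

From now on $u^*$ denotes the continuous representative. Let $K_i$ run through the components of $K_c$ and $K_s$, and put $K_i^{(0)}=K_i$. For a state constraint, define

$$
K_i^{(j+1)}=\partial_tK_i^{(j)}+\nabla_xK_i^{(j)}\cdot(Ax+Bu)
$$

as long as $K_i^{(j)}$ does not depend on $u$. The free grid estimate uses the usual rank condition for constraints of arbitrary order (compare [1, 3]).

**(R)** At each $t_0\in[0,1]$, the binding constraints can be assigned integers $r_i$ with the following properties.

- For a control constraint, $r_i=0$.
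- For a state constraint, $r_i\ge1$, and $K_i^{(j)}$ is independent of $u$ for $j<r_i$ and $(x,t)$ near $(x^*(t_0),t_0)$.
- The vectors $\nabla_uK_i^{(r_i)}(z^*(t_0),t_0)$ are linearly independent.

The independence condition of [9] gives (R) with $r_i=1$ for every binding state constraint.

## 2. The Finite Element Schemes

Fix $k\ge2$. For a grid $\mathcal T$ on $[0,1]$, let $S_j$ be the space of continuous piecewise polynomials of degree at most $j$. Call $\mu=(\lambda,\nu)$ *admissible* if $0\le\lambda\in S_{k-1}$, and $\nu$ is nondecreasing, vanishes at $1$, and agrees on $[0,1)$ with a member of $S_{k-1}$. A jump at $1$ is allowed.

Each scheme maximizes $\mathscr L$ over *trial elements* $\omega=(p,\mu)$ with $\mu$ admissible. The schemes differ in the choice of $p$:

1. $p\in S_k$.
2. The state constraints are affine in $x$, so that $G$ is known, and $p=G^T\nu-q$ with $q\in S_k$ and $q(1)=0$.
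3. A function $\tilde x\in S_{k-1}$ with $\tilde x(0)=x_0$ is chosen. The equations $R_x=R_u=0$, $\tilde q(1)=0$ are solved for $(\tilde q,\tilde u)$, and $p=G_{\tilde x}^T\nu-\tilde q$. Only choices for which the solution exists on $[0,1]$ are admitted.

These are the schemes (3.11)–(3.13) of [9], with the degree of each variable specified. In the first, the variable $w=\dot\nu$ of [9] may be discontinuous.

To recover a primal approximation, suppose that $\mathscr L(\omega)>-\infty$. Strong convexity gives, for $0<s<1$,

$$
\mathscr L(\omega)\le(1-s)\mathscr J(z')+s\mathscr J(z)-\tfrac\alpha2s(1-s)\|z-z'\|^2 .
$$

Hence all minimizing sequences for $\mathscr J$ have a common $L^2$ limit $z(\omega)$. It is the pair computed by the minimum principles of [9, Section 2], and in the third scheme it is $(\tilde x,\tilde u)$. Take $z=z^*$, let $z'$ run through a minimizing sequence, and let $s\to0$. Since $\mathscr J(z^*)\le\mathscr C(z^*)$, we obtain

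$$
\tfrac\alpha2\|z(\omega)-z^*\|^2\le\mathscr C(z^*)-\mathscr L(\omega). \tag{2.1}
$$

Let $\Gamma(\mathcal T)$ be the infimum of the right side over the trial elements on $\mathcal T$.

**THEOREM 2.1.** *Assume* (1.1)–(1.3), *let $k\ge2$, and consider any of the three schemes.*

(a) *If $h$ is sufficiently small, every grid with intervals of length at most $h$ satisfies*

$$\Gamma(\mathcal T)\le ch^2 .$$

(b) *Suppose also that the data are $C^\infty$ and that* (R) *holds. For every sufficiently large $N$, some grid with at most $N$ intervals satisfies*

$$\Gamma(\mathcal T)\le cN^{-2k}.$$

*Consequently, in case* (a), *a trial element that maximizes $\mathscr L$ to within $h^2$ satisfies $\|z(\omega)-z^*\|\le ch$. In case* (b), *a trial element that maximizes $\mathscr L$ to within $N^{-2k}$, over all grids with at most $N$ intervals, satisfies $\|z(\omega)-z^*\|\le cN^{-k}$.*

**REMARK 2.2.** Enlarging the trial set within the dual feasible set preserves these bounds. Thus discontinuous multipliers and refined grids are also covered. By adding a uniform grid in (b), we get the error $O(h^k)$ for the free grids of [9], which have at most $2/h$ nodes and mesh at most $h$. The theorem does not provide an algorithm for optimizing the nodes.

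## 3. Estimates for the Duality Gap

For an admissible $\mu$, define

$$
\sigma(\mu)=\langle\lambda,y_c\rangle+\int_0^1y_s\cdot d\nu,\qquad
d(\mu)=\|E^T(\mu-\mu^*)\|+\|\nu-\nu^*\|_{L^1}+\sigma(\mu)^{1/2},
$$

$$
\psi_1=G^T\dot\nu-(GA)^T\nu+f_x^*+A^Tq^*,\qquad \psi_2=M^T\nu-f_x^*-A^Tq^* .
$$

Let $\Pi$ be the $L^2$ projection onto the piecewise polynomials of degree at most $k-1$, with no continuity imposed. Put $d_j=\|\psi_j-\Pi\psi_j\|$ for $j=1,2$. Put $d_3=\|\tilde x-x^*\|_\infty$, where $\tilde x\in S_{k-1}$ interpolates $x^*$ at $k$ equally spaced points of each grid interval, endpoints included.

**LEMMA 3.1.** *Let $\mu$ be admissible with $\|\mu\|_\infty\le b$. There are $c$ and $d_0>0$, depending on $b$ but not on the grid, such that scheme $j$ satisfies*

$$
\Gamma(\mathcal T)\le c\,(d(\mu)+d_j)^2\qquad\text{whenever } d(\mu)+d_j\le d_0 .
$$

*Proof.* For every $p$ we have $\mathscr C(z^*)-\mathscr J(z^*)=\sigma(\mu)$. It therefore suffices to bound $\mathscr J(z^*)-\mathscr L(\omega)$. In all cases put $q=G^T\nu-p$ on $[0,1)$, extended continuously to $1$.

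*Schemes 1 and 2.* In the first scheme choose $\dot p=\Pi\psi_1$ and $p(1)=G(1)^T\nu(1^-)$. In the second choose $\dot q=\Pi\psi_2$ and $q(1)=0$. Since $\psi_1+\psi_2=D(G^T\nu)$, both choices give $q(1)=0$ and $\dot q=\psi_2+\rho$ with $\|\rho\|=d_j$. By (1.5),

$$
\dot q-\dot q^*=\rho+M^T(\nu-\nu^*),\qquad\text{so}\qquad\|q-q^*\|_\infty\le c(d(\mu)+d_j).
$$

The residuals (1.4) at $z^*$ are

$$
R_x=\rho+A^T(q-q^*),\qquad R_u=B^T(q-q^*)+E^T(\mu-\mu^*).
$$

Strong convexity gives $\mathscr J(z^*)-\mathscr L(\omega)\le(\|R_x\|^2+\|R_u\|^2)/(2\alpha)$, which is the required bound.

*Scheme 3.* Use the interpolant $\tilde x$. The equation $R_u=0$ says that $\tilde u(t)$ minimizes $f(\tilde x,u,t)-p\cdot Bu+\lambda\cdot K_c(u,t)$. This minimizer is Lipschitz continuous in $p$. Evaluating the gradient at $u^*$ gives

$$
|\tilde u-u^*|\le c\big(d_3+|q-q^*|+|E^T(\mu-\mu^*)|\big). \tag{3.1}
$$

The equation $R_x=0$ and its terminal condition become

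$$
\dot q=M^T\nu-f_x(\tilde x,\tilde u,t)-A^Tq+(G-G_{\tilde x})^T\dot\nu,\qquad q(1)=(G-G_{\tilde x})(1)^T\nu(1^-).
$$

Solve backward from $1$. As long as $|q-q^*|\le1$, the control $\tilde u$ is bounded. Since $\int|\dot\nu|\,dt\le cb$, relations (1.5), (3.1) and Gronwall's inequality give $|q-q^*|\le c(d(\mu)+d_3)$. For small $d_0$, the solution therefore exists on $[0,1]$ and obeys this bound.

The first variation of $\mathscr J$ vanishes at $\tilde z=(\tilde x,\tilde u)$, so $\mathscr L(\omega)=\mathscr J(\tilde z)$. Taylor's formula gives

$$
\mathscr J(z^*)-\mathscr J(\tilde z)\le c(d_3^2+\|\tilde u-u^*\|^2),
$$

and (3.1) completes the proof. ■

We also record a local bound. If $\nu$ is linear on a grid interval $T$, then

$$
\|\psi_j-\Pi\psi_j\|_T\le c|T|\big(|T|^{1/2}+\|\dot u^*\|_T\big)\quad(j=1,2),\qquad \sup_T|\tilde x-x^*|\le c|T|. \tag{3.2}
$$

Indeed, by (1.1) and Lemma 1.2, the derivatives of $\dot G$, $GA$, $f_x^*$ and $A^Tq^*$ are bounded by $c(1+|\dot u^*|)$. In the term $G^T\dot\nu$, replace $G$ by its linear interpolant and use $|\dot\nu|\le c/|T|$. In the other terms, replace the functions just listed by their means over $T$. The last bound holds because $x^*$ is Lipschitz continuous.

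## 4. Decay Between Contact Points

This section is independent of (C). Let $U$ be a compact interval, let $r_1,\dots,r_n\ge0$ be integers, and let $r=\max r_i$. Let $0\le y_i\in H^{r_i+1}(U)$ and $v_i=D^{r_i}y_i$.

Call a closed interval $T\subset U$ of positive length *full* if each $y_i$ has at least $r_i+1$ distinct zeros in $T$. By Rolle's theorem, each $D^jy_i$ with $j\le r_i$ then vanishes somewhere in $T$. Hence

$$
\|D^jy_i\|_T\le|T|^{r_i+1-j}\|\dot v\|_T\quad(0\le j\le r_i+1),\qquad \sup_T|v|\le|T|^{1/2}\|\dot v\|_T. \tag{4.1}
$$

An interval that is not full splits into at most $r+1$ intervals, inside each of which some $y_i$ is positive.

**LEMMA 4.1.** *Let $Q$ be a constant symmetric matrix with $\Lambda^{-1}I\le Q\le\Lambda I$, let $\gamma_i$ be polynomials of degree at most $\ell$, and let $e\in H^1(U)$. Suppose that the distributions*

$$
w_i=\gamma_i+(-D)^{r_i}(Qv+e)_i
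$$

*are nonnegative measures in the interior of $U$, with $y_iw_i=0$. For $0<\theta\le\frac12$, the interval $U$ can be divided into at most $C\log^2(1/\theta)$ intervals $T$, each of one of these types:*

(i) *some $y_i$ is positive in the interior of $T$;*

(ii) $|T|\le\theta|U|$;

(iii) $\|\dot v\|_T\le\theta\|\dot v\|_U+C\big(\|\dot e\|_U+(\theta|U|)^{-1/2}\|e\|_\infty\big)$.

*The constant $C$ depends only on $n,r,\ell,\Lambda$. In particular, it does not depend on the size of the $\gamma_i$.*

*Proof. Step 1: avoiding the roots.* Let $Z$ consist of an endpoint of $U$ and the real parts of all complex roots of those $\gamma_i$ that are not identically zero. The points of $U$ within $\theta|U|$ of $Z$ form at most $C$ intervals of type (ii).

Let $\kappa\le\frac12$ be a small constant, to be fixed in Step 2. By geometric grading, the rest of $U$ splits into at most $C\kappa^{-1}\log(1/\theta)$ intervals $W$ with

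$$
|W|\le\kappa L,\qquad L=\operatorname{dist}(W,Z)\ge\theta|U| .
$$

*Step 2: an energy inequality.* Let $T_-,T_0,T_+$ be consecutive full subintervals of one $W$. We claim that

$$
\|\dot v\|_{T_0}^2\le C\big(\|\dot v\|_{T_-}^2+\|\dot v\|_{T_+}^2+\delta^2\big),\qquad\delta=\|\dot e\|_W+L^{-1}\|e\|_W. \tag{4.2}
$$

Replacing $y_i(t)$ by $L^{-r_i}y_i(Lt)$ and $e(t)$ by $e(Lt)$, we may assume that $L=1$.

Fix $t_W\in W$. Put $\rho_i=\gamma_i/\gamma_i(t_W)$, or $\rho_i=1$ if $\gamma_i\equiv0$. Then $\rho_i$ is a product of factors $1+(t-t_W)/(t_W-\xi)$ with $|t_W-\xi|\ge1$. Thus $\rho_i>0$ on $W$, and $\rho_i$, $1/\rho_i$ and their derivatives through order $r+1$ are bounded there, independently of $\kappa$.

Set $\varphi_i=\rho_iy_i$ and $F=Qv+e$. The nonnegative measure $\tilde w_i=w_i/\rho_i$ satisfies $\varphi_i\tilde w_i=0$ and

$$
\tilde w_i=\text{constant}+\sum_{j=0}^{r_i}(-D)^j(b_{ij}F_i),\qquad b_{ij}=\binom{r_i}{j}D^{r_i-j}(1/\rho_i).
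$$

Choose a smooth $\chi\ge0$, supported inside $T_-\cup T_0\cup T_+$, with $\chi=1$ on $T_0$ and $|D^j\chi|\le C|T_\pm|^{-j}$ on $T_\pm$ for $j\le r$. Let $\Delta$ be the forward difference with a small step $\tau$. Complementarity gives

$$
\langle\Delta\tilde w_i,\chi\Delta\varphi_i\rangle=-\langle\tilde w_i(\cdot+\tau),\chi\varphi_i\rangle-\langle\tilde w_i,\chi\varphi_i(\cdot+\tau)\rangle\le0 .
$$

The constant in $\tilde w_i$ disappears under $\Delta$. Divide by $\tau^2$ and let $\tau\to0$. Since $F\in H^1$ and $\varphi_i\in H^{r_i+1}$, we obtain

$$
\sum_i\sum_{j=0}^{r_i}\int D(b_{ij}F_i)\,D^j(\chi\dot\varphi_i)\,dt\le0. \tag{4.3}
$$

Write $a_0$ and $a_\pm$ for the norms of $\dot v$ on the three intervals. On $T_0$, the summed integrand is

$$
\dot F\cdot\dot v+O\big(|F||\dot v|+(|F|+|\dot F|)Y\big),\qquad Y=\sum_i\sum_{j\le r_i}|D^jy_i| .
$$

By (4.1),

$$
\|Y\|_{T_0}\le C\kappa a_0,\qquad\|F\|_{T_0}\le C\kappa a_0+\delta,\qquad\|\dot F\|_{T_0}\le Ca_0+\delta .
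$$

Hence $T_0$ contributes at least $(\Lambda^{-1}-C\kappa)a_0^2-C\delta a_0$ to (4.3).

On $T_\pm$, Leibniz's rule and (4.1) give

$$
\|D^j(\chi\dot\varphi_i)\|_{T_\pm}\le C|T_\pm|^{r_i-j}a_\pm\le Ca_\pm,\qquad\|D(b_{ij}F_i)\|_{T_\pm}\le C(a_\pm+\delta).
$$

Fix $\kappa$ so small that $C\kappa\le1/(2\Lambda)$. Then (4.2) follows, with a constant independent of the lengths of the three intervals. We now return to the original scale.

*Step 3: iteration.* Divide $W$ into cells of length at most $\theta|U|$. Starting with $W_0=W$, remove from $W_j$ its shortest full initial union of cells. From the rest remove the shortest full final union of cells, and call the remainder $W_{j+1}$. Stop as soon as the current interval is empty or not full.

Each removed block consists of one cell and possibly an interval that is not full. It therefore splits into at most $r+2$ intervals of types (i) and (ii). The same is true of the interval at which the process stops.

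While the process continues, (4.2) shows that $\mathcal E_j=\|\dot v\|_{W_j}^2$ satisfies $\mathcal E_{j+1}\le C(\mathcal E_j-\mathcal E_{j+1}+\delta^2)$. Thus

$$
\mathcal E_j\le\Big(\frac C{C+1}\Big)^j\mathcal E_0+C\delta^2 .
$$

Moreover, $\delta\le\|\dot e\|_U+(\theta|U|)^{-1/2}\|e\|_\infty$. After at most $C\log(1/\theta)$ steps, either the process has stopped or the remainder is of type (iii). Summing over the intervals $W$ proves the lemma. ■

## 5. Nearly Smooth Pieces of the Solution

We return to (C). A constraint is *idle* on an interval if $\lambda_i^*=0$ there (for a control constraint) or $\nu_i^*$ is constant there (for a state constraint).

**THEOREM 5.1.** *Assume* (1.1)–(1.3) *and* (R), *with $C^\infty$ data, and let $\beta>0$. For all sufficiently small $\varepsilon$, the interval $[0,1]$ can be divided into at most $\varepsilon^{-\beta}$ closed intervals. Each of these intervals $T$ with $|T|>\varepsilon$ lies in $(0,1)$ and has the following properties.*

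(1) *There are smooth functions $\hat x,\hat u,\hat q,\hat\lambda,\hat\nu$ that are uniformly within $\varepsilon$ of $x^*,u^*,q^*,\lambda^*,\nu^*$ on $T$, with $\hat\lambda\ge0$ and $\hat\nu$ nondecreasing. Their derivatives of each order are bounded independently of $\varepsilon$ and $T$.*

(2) *Each constraint either is idle on $T$ or satisfies $y_i\le\varepsilon$ on $T$.*

*Proof. Step 1: local equations.* Fix $t_0$ and a small closed interval $J$ that is a neighborhood of $t_0$ in $[0,1]$. Constraints that are not binding at $t_0$ are idle on $J$, and we omit them.

For a control constraint, set $\eta_i=\lambda_i^*$. For a state constraint, set

$$
\eta_{i,1}=-\nu_i^*,\qquad\eta_{i,j+1}(t)=-\int_{t_0}^t\eta_{i,j}\,ds,\qquad\eta_i=\eta_{i,r_i}.
$$

Then $w_i=(-D)^{r_i}\eta_i$ is $\lambda_i^*$ or $d\nu_i^*$. In both cases $w_i\ge0$ and $y_iw_i=0$. Define

$$
\pi=p^*+\sum_i\sum_{j=1}^{r_i}\eta_{i,j}\nabla_xK_i^{(j-1)},\qquad
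H=f-\pi\cdot(Ax+Bu)+\sum_i\eta_iK_i^{(r_i)} .
$$

By (1.5), $Dp^*=f_x^*-A^Tp^*+G^TD\nu^*$ inside $J$. For $1\le j\le r_i$, we have along the solution

$$
D\,\nabla_xK_i^{(j-1)}=\nabla_xK_i^{(j)}-A^T\nabla_xK_i^{(j-1)},\qquad B^T\nabla_xK_i^{(j-1)}=\nabla_uK_i^{(j)} .
$$

The last vector vanishes for $j<r_i$. On differentiating $\pi$, the measures cancel and the sums telescope. Together with (1.5), this gives

$$
\dot\pi=H_x,\qquad H_u=0. \tag{5.1}
$$

Thus $\zeta=(t,x^*,\pi)$ is Lipschitz continuous on $J$. Let $P$ be the matrix with rows $\nabla_uK_i^{(r_i)}$. It has full row rank near $t_0$ by (R). Solving $H_u=0$ for $\eta$ and using Lemma 1.2 shows that $\eta\in H^1(J)$. In particular, $\lambda^*$ has a continuous representative, which we use. Also,

$$
v_i=D^{r_i}y_i=-K_i^{(r_i)}(z^*,t)\in H^1(J).
$$

For state constraints, $K_i^{(r_i)}$ is affine in $u$. Hence $H_{uu}\ge\alpha I$ along the solution. By the implicit function theorem, $H_u=0$ determines $u$, and therefore $v$, as smooth functions of $(\zeta,\eta)$ near their values at $t_0$. The matrix $\partial v/\partial\eta=PH_{uu}^{-1}P^T$ is positive definite.

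Let $I$ be any set of retained indices and $I'$ its complement. Since principal submatrices of $\partial v/\partial\eta$ are positive definite, we can solve for $\eta_I$ in terms of $\Sigma=(\zeta,\eta_{I'},v_I)$. This gives

$$
\dot\zeta=\mathcal F(\Sigma),\qquad\eta_I=\mathcal N(\Sigma),\qquad u^*=\mathcal U(\Sigma). \tag{5.2}
$$

These maps are smooth on a closed ball about $\Sigma(t_0)$, and $\partial\mathcal N/\partial v_I$ is symmetric and uniformly positive definite there. Shrink $J$ so that, for every $I$, $\Sigma(J)$ lies in the concentric ball of half the radius.

Finitely many such intervals $J$ cover $[0,1]$. Let $r$ be the largest order that occurs, and fix an integer $\ell\ge4(r+1)/\beta$. Below, $h$ is a small parameter.

*Step 2: a smooth comparison solution.* Consider a pair $(U,I)$ such that $U\subset J$, $|U|\le h$, and $w_i=0$ inside $U$ for all $i\notin I$. Put $a=\|\dot v_I\|_U$, which is at most $C$. Fullness will refer to the functions $y_i$ with $i\in I$, and is automatic if $I$ is empty.

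For $i\notin I$, the function $\eta_i$ is a polynomial of degree less than $r_i$ on $U$, and is zero if $r_i=0$. Its nonzero derivatives are among the bounded functions $\pm\eta_{i,j}$.

Suppose that $U$ is full, with left endpoint $t_1$. Let

$$
\hat\Sigma=(\hat\zeta,\eta_{I'},0),\qquad D\hat\zeta=\mathcal F(\hat\Sigma),\qquad\hat\zeta(t_1)=\zeta(t_1),
$$

and set $\hat\eta_I=\mathcal N(\hat\Sigma)$ and $\hat u=\mathcal U(\hat\Sigma)$. By (4.1), $|v_I|\le|U|^{1/2}a$. For small $h$, the curve $\hat\Sigma$ therefore stays in the ball. All these functions have derivatives of each order bounded independently of $U$. Gronwall's inequality gives

$$
\sup_U|\Sigma-\hat\Sigma|\le C|U|^{1/2}a. \tag{5.3}
$$

Let $Q$ be the value of $\partial\mathcal N/\partial v_I$ at $\hat\Sigma(t_1)$, and let $e_0=\eta_I-\hat\eta_I-Qv_I$. Differentiating (5.2) gives

$$
\dot e_0=\Big(\frac{\partial\mathcal N}{\partial v_I}(\Sigma)-Q\Big)\dot v_I+O(|\Sigma-\hat\Sigma|).
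$$

The matrix in parentheses is $O(|U|^{1/2})$, so $\|\dot e_0\|_U\le C|U|^{1/2}a$. Since $e_0(t_1)=O(|v_I(t_1)|^2)$, we also have $\sup_U|e_0|\le C|U|a$.

Let $\bar\eta_I$ be the Taylor polynomial of $\hat\eta_I$ of degree $\ell$ at $t_1$. Then

$$
\eta_I=\bar\eta_I+Qv_I+e,\qquad\|\dot e\|_U+|U|^{-1/2}\sup_U|e|\le Ch^{1/2}(a+h^\ell). \tag{5.4}
$$

Thus Lemma 4.1 applies, with $\gamma_i=(-D)^{r_i}\bar\eta_i$, whenever $I$ is nonempty.

*Step 3: subdivision.* Divide $[0,1]$ into at most $C/h$ intervals of length at most $h$, each contained in some $J$. Assign to each the set of all retained indices. Call a pair $(U,I)$ *terminal* if

$$
|U|\le h^\ell,\qquad\text{or}\qquad U\text{ is full and }a\le h^\ell .
$$

Subdivide every other pair as follows.

If $U$ is not full, split it into at most $r+1$ intervals, inside each of which some $y_i$ with $i\in I$ is positive. There $w_i=0$, and we delete $i$ from $I$.

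If $U$ is full, then $a>h^\ell$. Apply Lemma 4.1 with $\theta=h^{1/3}$. On a piece of type (i), delete an index as before. A piece of type (ii) has length at most $h^{1/3}|U|$. On a piece $T$ of type (iii), (5.4) gives, for small $h$,

$$
\|\dot v_I\|_T\le Ch^{1/3}a\le h^{1/4}a .
$$

The index set, the length and the number $a$ never increase under subdivision. Along any chain of subdivisions, each index is deleted at most once. Type (ii) occurs at most $3\ell$ times. Type (iii) occurs at most $4\ell+2$ times when $h$ is small. The depth is therefore bounded independently of $h$, and we end with at most $Ch^{-1}|\log h|^C$ terminal pairs.

*Step 4: recovery of $\nu^*$.* Put $\tau=h^{\ell/(r+1)}$. Leave unchanged the terminal intervals of length at most $2(r+1)\tau$. From every other terminal interval $U$, split off a piece of length $(r+1)\tau$ at each end, and call the middle piece $T$.

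Such a $U$ is full and has $a\le h^\ell$. Constraints outside $I$ are idle on $T$, and for them we take $\hat\mu_i=\mu_i^*$. For $i\in I$, fullness gives $y_i\le h^\ell$. By (5.3), the functions $x^*,u^*,\eta_I$ are within $Ch^\ell$ of $\hat x,\hat u,\hat\eta_I$ on $U$, where $\hat x$ is the state component of $\hat\zeta$.

For a control index $i\in I$, take $\hat\lambda_i=\hat\eta_i+Ch^\ell\ge0$.

For a state index $i\in I$, we have $\nu_i^*=(-1)^{r_i}D^{r_i-1}\eta_i$. Put $\check\nu_i=(-1)^{r_i}D^{r_i-1}\hat\eta_i$. Fix $t\in T$ and consider difference quotients of $(-1)^{r_i}\eta_i$ at $t$ with step $\tau$.

By monotonicity of $\nu_i^*$, the backward and forward quotients of order $r_i-1$ enclose $\nu_i^*(t)$. Both differ from $\check\nu_i(t)$ by at most $C(\tau+h^\ell\tau^{1-r_i})\le C\tau$. The forward quotient of order $r_i$ is nonnegative and differs from $D\check\nu_i(t)$ by at most $C(\tau+h^\ell\tau^{-r_i})\le C\tau$. Hence $\hat\nu_i=\check\nu_i+C\tau t$ is nondecreasing and within $C\tau$ of $\nu_i^*$ on $T$.

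Finally, $M$ is a smooth function of $(x^*,u^*,t)$. Define $\hat q$ by the differential equation in (1.5), with $\hat x,\hat u,\hat\nu$ in place of $x^*,u^*,\nu^*$, and with $\hat q=q^*$ at one endpoint of $T$. Then $\hat q$ has bounded derivatives and $|\hat q-q^*|\le C\tau$.

Choose $h$ so that $\tau=\varepsilon^2$. For small $\varepsilon$, all the errors are at most $\varepsilon$, and so are the lengths of all intervals other than the middle pieces. The number of intervals is at most

$$
Ch^{-1}|\log h|^C\le h^{-2}=\varepsilon^{-4(r+1)/\ell}\le\varepsilon^{-\beta}.\qquad■
$$

## 6. Convergence Rates

By Lemma 3.1 and (2.1), it suffices to construct uniformly bounded admissible multipliers for which $d(\mu)$ and the $d_j$ have the stated orders.

*Proof of Theorem 2.1(a).* Let $\phi_j$ be the piecewise linear nodal basis functions. On $[0,1)$ define

$$
\mu(t)=\int_0^1\mathcal K(t,s)\mu^*(s)\,ds,\qquad\mathcal K(t,s)=\sum_j\frac{\phi_j(t)\phi_j(s)}{\int\phi_j},
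$$

and set $\nu(1)=0$. The kernel is nonnegative and symmetric, has integral $1$ in each variable, and vanishes for $|t-s|>2h$.

Clearly $\mu$ is bounded, $\lambda\ge0$ and $\nu\le0$. The function $\phi_{j+1}/\int\phi_{j+1}-\phi_j/\int\phi_j$ has mean zero and changes sign once, from negative to positive. Thus the nodal values of $\nu$ are nondecreasing, and $\mu$ is admissible.

For small $h$ we have $\nu(0)=\nu^*(0)$. Complementary slackness, integration by parts and the symmetry of $\mathcal K$ give

$$
\sigma(\mu)=\langle g,\mu^*-\mu\rangle=\frac12\iint\mathcal K(t,s)\,(g(s)-g(t))\cdot(\mu^*(s)-\mu^*(t))\,ds\,dt .
$$

Let $V_t=[t-2h,t+2h]\cap[0,1]$. By (1.6) and the monotonicity of $\Psi$,

$$
\sigma(\mu)\le h\int_0^1\operatorname{osc}_{V_t}\Psi\,dt\le ch^2 .
$$

The monotonicity of $\nu^*$ similarly gives $\|\nu-\nu^*\|_{L^1}\le ch$.

Next, (1.5) and the boundedness of $\mu^*$ imply

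$$
|E(t)^T(\mu^*(s)-\mu^*(t))|\le c\big(|s-t|+|u^*(s)-u^*(t)|\big).
$$

Hence $|E^T(\mu-\mu^*)|(t)\le c\big(h+\int_{V_t}|\dot u^*|\big)$. The $L^2$ norm of this function is at most $ch$ by Lemma 1.2, so $d(\mu)\le ch$. Finally, (3.2) gives $d_j\le ch$ for $j=1,2,3$. ■

*Proof of Theorem 2.1(b).* It is enough to use at most $4N$ intervals. Apply Theorem 5.1 with

$$
\varepsilon=N^{-2k-1},\qquad\beta=1/(2k+1),
$$

which gives at most $N$ intervals. Add the nodes $j/N$. Then, for every node $t$ now present, add $t+\varepsilon$ if it is less than $1$.

Call a grid interval *long* if its length exceeds $\varepsilon$, and *short* otherwise. No two long intervals are adjacent. Each long interval has length at most $1/N$ and has properties (1) and (2) of Theorem 5.1. The short intervals have total length at most $4N^{-2k}$.

On a long interval $T=[t_1,t_2]$, take $\mu_i=\mu_i^*$ for the idle constraints. For any other control constraint, let $\lambda_i$ be the Taylor polynomial of $\hat\lambda_i$ of degree $k-1$, plus a constant $cN^{-k}$ large enough to make it nonnegative.

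For any other state constraint, let $P_i$ be the Taylor polynomial of $D\hat\nu_i$ of degree $k-2$, plus $cN^{1-k}+2\varepsilon/|T|$. Choose $c$ so that $P_i\ge D\hat\nu_i+2\varepsilon/|T|>0$ on $T$. Then

$$
0\le\int_TP_i\,dt-\big(\nu_i^*(t_2)-\nu_i^*(t_1)\big)\le cN^{-k}.
$$

There is therefore $\vartheta_i\in[0,1]$ such that

$$
\nu_i(t)=\nu_i^*(t_1)+\vartheta_i\int_{t_1}^tP_i\,ds
$$

satisfies $\nu_i(t_2)=\nu_i^*(t_2)$. On $T$ we have $|\mu-\mu^*|\le cN^{-k}$, and all derivatives of $\nu$ are uniformly bounded.

At nodes belonging to no long interval, assign the values $\lambda=0$ and $\nu=\nu^*$, using the left limit of $\nu^*$ at $1$. Interpolate linearly on the short intervals and set $\nu(1)=0$. The resulting $\mu$ is admissible and uniformly bounded, and $\|\mu-\mu^*\|\le cN^{-k}$.

Consider $\sigma(\mu)$. Property (2) and the total length of the short intervals give $\langle\lambda,y_c\rangle\le cN^{-2k}$. On each grid interval, $\nu_i$ has the same increment as $\nu_i^*$. If this increment is positive, then $y_i\le c\varepsilon$ on the interval. For a long interval this is property (2). For a short one, it holds because $y_i$ is Lipschitz continuous and has a zero there. The jump at $1$ is that of $\nu^*$ and contributes nothing. Thus $\sigma(\mu)\le cN^{-2k}$, and $d(\mu)\le cN^{-k}$.

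On each long interval, property (1) shows that $\psi_1$, $\psi_2$ and $x^*$ are within $c\varepsilon$ of functions with uniformly bounded $k$-th derivatives. Their projection and interpolation errors are therefore $O(N^{-k})$. On the short intervals we use (3.2). Hence $d_j\le cN^{-k}$ for $j=1,2,3$. ■

## Appendix 1. Sharpness of the Exponents

In this appendix $A=B=0$, $x_0=0$, and there are no state constraints. The lower bounds hold in all three schemes, for every trial element with finite dual value.

**Free grids.** Take $f=\frac12(x^2+u^2)$ with the constraint $b(t)-u\le0$. Condition (R) holds, $u^*=\max(b,0)$, and the recovered control is $\lambda$. For $b=e^t$, every grid with at most $N$ intervals gives

$$
\|\lambda-u^*\|^2\ge c\sum_T|T|^{2k+1}\ge cN^{-2k},\qquad c>0.
$$

So the order in Theorem 2.1(b) is best possible. Taking instead a smooth $b\le0$ with a prescribed zero set shows that any closed set can be the contact set.

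**Fixed grids.** Take $f=\frac12(x^2+(u_1-1)^2+u_2^2)$ with the two constraints

$$
u_1\pm(a(t)u_2-b(t))\le0 .
$$

For smooth $a$ and $b$, conditions (1.1)–(1.3) hold. Where $a>0$, direct minimization gives

$$
u_2^*=\frac ba\quad\text{if }|b|\le a^2,\qquad u_2^*=\frac{a(1+b)}{1+a^2}\quad\text{if }b\ge a^2 .
$$

The recovered control has second component $-a(\lambda_+-\lambda_-)$.

Choose smooth cutoffs $\chi_j$ with disjoint supports, each equal to $1$ on an interval $U_j$. Choose $0<c_j<\frac12$ with $\sum c_j\|\chi_j\|_{C^j}<\infty$. Let $h_j\le c_j^j$ be the reciprocal of an integer. Take it so small that the uniform grid of mesh $h_j$ has an interval whose midpoint $t_j$ satisfies $[t_j,t_j+2h_j]\subset U_j$. Put

$$
a_j=(c_jh_j)^{1/2},\qquad a=\sum a_j\chi_j,\qquad b=\sum c_j(t-t_j)\chi_j .
$$

These functions are $C^\infty$.

On the grid interval centered at $t_j+h_j$, the function $u_2^*$ consists of two linear pieces. Their slopes are $a_j/h_j$ and at most $a_j$, so they differ by at least $a_j/(2h_j)$. The recovered control is a polynomial of degree at most $k-1$ there. By scaling,

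$$
\|z(\omega)-z^*\|\ge c\,a_jh_j^{1/2}\ge c\,h_j^{1+1/(2j)},\qquad c>0 .
$$

Thus no exponent greater than $1$ is possible for the error in Theorem 2.1(a), even with $C^\infty$ data and uniform grids, and for any $k$.

## Appendix 2. Failure of the Rank Condition

**THEOREM A1.** *There is a problem with $C^\infty$ data, quadratic cost and affine state constraints that satisfies* (1.1)–(1.3), *satisfies the condition in* (R) *at every $t_0<1$, and has the following property. For each $k\ge2$ there is $c>0$ such that, for large $N$, every trial element with finite dual value on at most $N$ intervals satisfies*

$$\|z(\omega)-z^*\|\ge cN^{-31/8}.$$

Since $31/8<4$, condition (R) cannot be omitted from Theorem 2.1(b) when $k\ge4$.

*Proof.* Identify $R^2$ with the complex plane and write $s=1-t$. Put

$$
X=s^{25}e^{i/s^4},\qquad\beta=25s^4-4i,\qquad\text{so that}\quad s^5\dot X+\beta X=0 .
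$$

The dynamics are $\dot x_1=x_2$, $\dot x_2=u$, with $x(0)=(X(0),\dot X(0))$. The constraints require the real and imaginary parts of $s^5x_2+\beta x_1$ to be at most $\varrho(t)$. For $t<1$ they have first order and satisfy the rank condition.

To choose $\varrho$, take a smooth $Z$ such that both parts of $s^5\dot Z+\beta Z$ are negative on $[0,1]$. Near $t=1$ the constant $Z=(1+i)/(4i)$ works. It extends to $[0,1]$ by solving the differential equation backward, with a smooth right side whose two parts are negative.

Multiply $Z$ by a cutoff that vanishes near $0$ and equals $1$ on $[\frac14,1]$. Choose a smooth $\varrho\ge0$ that is sufficiently large on $[0,\frac14]$ and zero on $[\frac12,1]$. Then $x_1=X+Z$ is strictly feasible.

Set

$$
R=X-\ddot X+X^{(4)},\qquad w(t)=-\frac1{s^5\overline X}\int_t^1\overline XR\,d\xi .
$$

Then $w=O(s)$ and $R+\overline\beta w-D(s^5w)=0$. Let $W=\chi\,(1+i+w)$, where the smooth cutoff $\chi\ge0$ equals $1$ near $t=1$ and is supported where $t>\frac12$ and $|w|<1$. Both parts of $W$ are nonnegative. The function

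$$
b=R+\overline\beta W-D(s^5W)
$$

is smooth on $[0,1)$ and a polynomial near $1$. Take

$$
f=\tfrac12(|x_1|^2+|x_2|^2+|u|^2)-\operatorname{Re}(\overline b\,x_1).
$$

Use the two parts of $W$ as multiplier densities. The definition of $b$ is then the Euler equation of the Lagrangian at $x_1=X$. The boundary terms at $1$ vanish, because $\dot X$, $\ddot X$, $X^{(3)}$ and $s^5W$ vanish there. Complementary slackness holds as well. By convexity $X$ is optimal, and

$$
u^*=\ddot X=-16s^{15}e^{i/s^4}\big(1+O(s^4)\big).
$$

In each scheme the recovered control is $B^Tp$. Near $t=1$ it is a piecewise polynomial of degree bounded in terms of $k$. For the first two schemes this follows from the definitions, since $G$ is polynomial. For the third it follows from $\dot p=f_x-A^Tp+G^T\dot\nu$, since $A$ is constant and nilpotent and $b$ is polynomial near $1$.

Let $s_0=(20N)^{-1/4}$. The range $s_0\le s\le2s_0$ contains at least $2N$ complete periods of $e^{i/s^4}$, each of length comparable to $s_0^5$. At least $N$ of them have no interior node.

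Rescale such a period to $0\le\xi\le1$ and divide $u^*$ by its value at the left endpoint. The result tends uniformly to $e^{2\pi i\xi}$ as $N\to\infty$, and this limit has positive distance from the polynomials of any fixed degree. Each of these periods therefore contributes at least $cs_0^{35}$ to the squared error. The total is at least $cNs_0^{35}\ge cN^{-31/4}$. ■
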